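# A sharp coupling threshold for reliable response of noisy active rotator networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study identical active rotators with global sinusoidal coupling $w\ge0$, independent white noises of intensity $D>0$, and a common time-dependent input. For $w\le 2D$ we prove that any two solutions of the $N=\infty$ Fokker–Planck equation approach each other, whatever the frequency, the pinning force and the input. Their order parameters differ by at most $\sqrt6\,e^{-(D-w/2)t}$ times the initial $H^{-1/2}$ distance. In particular, the undriven model has neither collective oscillations nor bistability for $D\ge w/2$. For $w<2D$, an $N$-unit network follows the limiting order parameter, after a transient, with a root-mean-square error $O(N^{-1/2})$ that is uniform in time and in the input. The threshold is exact: for every $w>2D$ a suitable constant input destroys both kinds of convergence. If the pinning force also exceeds an explicit value smaller than $w$, a suitably designed periodic input gives the infinite network positive topological entropy.

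## I. INTRODUCTION

Noise and coupling can make a population of excitable units fire rhythmically. A standard example is the active rotator (AR) model of Shinomoto and Kuramoto, whose phase diagram was computed from its Fokker–Planck equation (FPE) [1,2] and later from a Gaussian closure [3]. Hasegawa [4] extended the closure to $N$ units. His dynamical mean-field approximation (DMA) gives stationary (S), periodic (P) and random (R) states. It also predicts global fluctuations of order $N^{-1/2}$, and either locked or complicated responses to periodic spikes.

These predictions raise a question about the exact model. *When is the collective response determined by the input alone, so that it becomes arbitrarily precise as $N$ grows?*

Rigorous results have relied on a gradient structure or on a small parameter. Without pinning, a rotating frame turns the FPE into a gradient flow, whose dynamics is known completely and changes at $w=2D$ [5,6]. Equilibrium methods also apply when the intrinsic frequency and the input vanish [7,8]. With both pinning and rotation, the free energy is no longer a Lyapunov function. Giacomin, Pakdaman, Pellegrin and Poquet [9] treated this case when both terms are small. Delarue and Tse [10] obtained estimates uniform in time for general drifts, provided that the interaction is sufficiently small relative to the ergodic constants of the uncoupled equation.

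Here we show that the exact threshold over all inputs is $w=2D$, for every frequency and every pinning force. Below it, no input makes the network forget its initial state at a slower exponential rate than the incoherent state does. Above it, some input prevents forgetting altogether.

Section II sets up the model and proves the key estimate. Section III gives the three theorems. Section IV compares them with DMA and other work, and Sec. V concludes. The longer derivations are in the Appendices.

## II. STABILITY OF THE DRIVEN NETWORK

### A. Basic formulation

The network is

$$d\phi_i=\Big[c+I(t)-a\sin\phi_i+\frac wN\sum_j\sin(\phi_j-\phi_i)\Big]dt+\sqrt{2D}\,dB_i,\tag{1}$$

where $a,w\ge0$, $D>0$, and the $B_i$ are independent Brownian motions, independent of the initial phases. Its order parameter is $z_N=N^{-1}\sum_je^{i\phi_j}$.

With $\zeta=e^{i\phi}$ and $z=\int\zeta n\,d\phi$, the FPE for $N=\infty$ is

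$$\partial_tn=L^*n,\qquad L=D\partial_\phi^2+\big[\Omega+{\rm Im}(H\bar\zeta)\big]\partial_\phi,\qquad H=A+wz.\tag{2}$$

Equation (1) has $\Omega=c+I$ and $A=a$. More generally, an *input* will mean a piecewise continuous pair $\Omega(t)\in\mathbb R$, $A(t)\in\mathbb C$ with $|A|\le a$. The pinning term in Eq. (1) then reads ${\rm Im}(Ae^{-i\phi_i})$.

We use standard parabolic theory. Every initial probability measure gives a unique solution, which is smooth in $\phi$ for $t>0$. It depends weakly continuously on the data, and differentiably on smooth data. The substitution $\phi\to\phi-\int\Omega\,dt$ removes $\Omega$ and preserves $|A|$, so regularity bounds do not depend on $\Omega$.

In the lemmas, the Proposition and all proofs, time is rescaled so that $D=1$.

### B. Various quantities

Brackets $\langle\cdot\rangle$ denote the average with respect to $n(t)$. The moments $Z_j=\langle\zeta^j\rangle$ obey

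$$\dot Z_j=(ij\Omega-j^2)Z_j+\frac j2\,(HZ_{j-1}-\bar HZ_{j+1}).\tag{3}$$

We call $\partial_tu=L^*u$, with $H(t)$ taken from $n$, the *frozen equation*. For real $u$ of zero mass, put

$$u_j=\int\zeta^ju\,d\phi,\qquad \|u\|^2=\sum_{j\ge1}\frac{|u_j|^2}{j}.$$

Along the frozen equation the $u_j$ satisfy Eq. (3) with $u_0=0$. The terms containing $H$ telescope, so that

$$\frac d{dt}\|u\|^2=-2\sum_{j\ge1}j|u_j|^2\le-2\|u\|^2.\tag{4}$$

To measure the nonuniformity of $n$, set $x_j=|Z_j|\le1$ and

$$V=\sum_{j\ge1}\frac{x_j^2}j,\qquad \Gamma=\sum_{j\ge1}\Big(j-\frac2{11}\Big)x_j^2,\qquad \kappa=e^{-V/2},\qquad\alpha=1-\kappa,$$

$$\Lambda=\frac{(3x_1+4x_3)^2}8+16\sum_{j\ge3}\frac{(x_{j-1}+x_{j+1})^2}{j^3}.$$

Nonuniformity has two opposing effects. It speeds up the decay in Eq. (4), by an amount measured by $\Gamma$. It also lets the mean field excite higher harmonics, by an amount measured by $\Lambda$. The following lemmas, proved in Appendices A and B, will show that the first effect prevails. For complex numbers we write $l\cdot l'={\rm Re}(\bar l\,l')$.

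**Lemma 1.** *Let $n$ be a smooth solution. Let $u$ be the zero-mass solution of the frozen equation with $u_1(s)=1$, $u_2(s)=Z_1(s)/2$ and $u_j(s)=0$ for $j\ge3$. Then for $t\ge s$,*

$$|u_1(t)|\le\sqrt{\frac{\kappa(t)}{\kappa(s)}}\,\exp\Big[-\int_s^t\Big(1+\frac\Gamma2\Big)dt'\Big].\tag{5}$$

**Lemma 2.** *For every smooth probability density there are $p\ge\max(\alpha,2\Lambda/11)$ and $\mu_0,\mu_1\in[1,7]$ with the following property. For $k,\delta,\tau\in\mathbb C$ and $m=0,1$, put $q_m=k+m\delta/2$ and*

$$Q_m=|\delta|^2+\alpha|k+\delta|^2-|k|^2+\kappa\,[1+(2-m)\Gamma]\,|k+\tau/2|^2 .$$

*Then*

$$Q_m\ge\tfrac78\,p\,|q_m|^2+\mu_m\,q_m\cdot\tau.\tag{6}$$

*For $m=1$ one may add $\frac34|\delta-\delta_*|^2$ to the right-hand side, for some $\delta_*$ with $|\delta_*|\le4|q_1|$.*

### C. The linearized equation

Put $Y_l={\rm Re}(\bar l\zeta)$, and let a prime denote $\partial_\phi$. Then $Y_l^2+Y_l'^2=|l|^2$. Linearizing Eq. (2) gives

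$$\partial_tu=L^*u-w\,(Y_{u_1}'n)'.\tag{7}$$

**Proposition.** *Let $0<w\le2$, let $n$ be a smooth solution for any input, and let $u$ be a smooth zero-mass solution of Eq. (7). Then*

$$|u_1(T)|\le\sqrt6\,e^{-(1-w/2)T}\|u(0)\|.\tag{8}$$

*For $w=2$ the right-hand side may be multiplied by $\exp(-c_0\int_0^T|z|^2dt)$, with an absolute constant $c_0>0$.*

*Proof.* Put $\nu=w/2$ and fix $l\in\mathbb C$ with $|l|=1$. Solve backward in time

$$-\partial_tF=LF+(1-\nu)F+\nu\bar g\zeta,\qquad F(T)=\bar l\zeta,\tag{9}$$

where $f={\rm Re}\,F$ and $g=2\langle i\zeta f'\rangle$. This equation preserves the form $F=\sum_{j\ge0}F_j\zeta^j$.

For every $q\in\mathbb C$ we have $2\langle f'Y_q'\rangle=q\cdot g$. The feedback terms of Eqs. (7) and (9) therefore cancel in $\frac d{dt}\int fu$, which equals $-(1-\nu)\int fu$. With $\mathcal D=\sum_j j|F_j|^2$, it follows that

$$l\cdot u_1(T)\le e^{-(1-\nu)T}\,\mathcal D(0)^{1/2}\,\|u(0)\|.$$

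We shall prove $\mathcal D(0)\le6$ by combining three differential inequalities. Define

$$k=\bar F_1,\qquad\delta=g-k,\qquad q=k+\frac{\nu\delta}2,\qquad\tau=\overline{Z_1F_2},$$

$$r={\rm Re}\sum_{j\ge2}F_j\zeta^j,\qquad\varrho^2=\sum_{j\ge2}j^3|F_j|^2.$$

By the Cauchy–Schwarz inequality, $r^2\le\varrho^2\sum_{j\ge2}j^{-3}\le0.2021\varrho^2$.

**Variance.** Equations (2) and (9) give

$$-\frac d{dt}{\rm Var}f=-2\langle f'^2\rangle+2\,{\rm Cov}\big(f,(1-\nu)f+\nu Y_g\big),$$

where variance and covariance refer to $n$. Up to a constant, the two arguments of the covariance add to $2Y_q+(2-\nu)r$. The last term is thus at most $\frac12\langle[2Y_q+(2-\nu)r]^2\rangle$. From $\langle(f'-Y_q')^2\rangle\ge0$ we also get

$$-2\langle f'^2\rangle\le-2q\cdot g+2|q|^2-2\langle Y_q^2\rangle.$$

The terms $\langle Y_q^2\rangle$ cancel, leaving

$$-\frac d{dt}{\rm Var}f\le(2-\nu)\Big[-q\cdot\delta+2\langle Y_qr\rangle+\frac{2-\nu}2\langle r^2\rangle\Big].\tag{10}$$

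**Dirichlet norm.** The drift drops out of $\dot{\mathcal D}$, as in Eq. (4). Since $j\le j^3/4$ for $j\ge2$,

$$-\dot{\mathcal D}=-2\sum_j j^3|F_j|^2+2(1-\nu)\mathcal D+2\nu\,k\cdot g\le2\nu\,k\cdot\delta-\frac{3+\nu}2\varrho^2.\tag{11}$$

**Weighted amplitude.** Define $\eta$ by

$$-\dot\eta=-(\nu+\Gamma/2)\eta+\nu\sqrt\kappa\,|g|,\qquad\eta(T)=1.$$

Pair Eq. (9) with the frozen solution of Lemma 1, denoted here by $v$. This gives

$$\big(F_1+\tfrac12Z_1F_2\big)(s)=e^{(1-\nu)(T-s)}\,\bar l\,v_1(T)+\nu\int_s^Te^{(1-\nu)(t-s)}\,\bar g\,v_1\,dt.$$

By Eq. (5) and $\kappa(T)\le1$, we obtain $\sqrt\kappa\,|k+\tau/2|\le\eta$. Hence

$$\Delta:=\eta^2-\kappa|k+\tau/2|^2\ge0,\qquad-\frac d{dt}\eta^2\le-(\nu+\Gamma)\eta^2+\nu\kappa|g|^2.\tag{12}$$

**Combination.** Let

$$W=\frac{4\nu}{2-\nu}{\rm Var}f+(2-\nu)\mathcal D+\nu\eta^2.$$

Adding Eqs. (10)–(12) with these weights, we find

$$\dot W\ge\nu^2(Q+\Delta)+(2-\nu)(1.5+0.0958\nu)\varrho^2-8\nu\langle Y_qr\rangle,\tag{13}$$

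$$Q=|\delta|^2+\alpha|k+\delta|^2-|k|^2+\kappa(1+\Gamma/\nu)|k+\tau/2|^2.$$

Put $\sigma=(4-\nu)/3\ge1$. The coefficient of $\varrho^2$ in Eq. (13) is concave in $\nu$. It exceeds the convex function $1.59\sigma^2$ at $\nu=0$ and $\nu=1$, and hence on $[0,1]$.

We have $q=\nu q_1+(1-\nu)q_0$. We also have $Q\ge\nu Q_1+(1-\nu)Q_0$, because $1/\nu\ge2-\nu$. It therefore suffices to treat $m=0,1$ separately. Now

$$8\langle Y_{q_m}r\rangle=4\,{\rm Re}\sum_{j\ge2}F_j\,(q_mZ_{j-1}+\bar q_mZ_{j+1}),$$

and the term containing $Z_1$ equals $4q_m\cdot\tau$. Since $|4-\nu\mu_m|\le3\sigma$, Eq. (6) and the Cauchy–Schwarz inequality give

$$\nu^2Q_m+1.59\sigma^2\varrho^2-8\nu\langle Y_{q_m}r\rangle\ge\tfrac78p\,\nu^2|q_m|^2+1.59\sigma^2\varrho^2-\sqrt\Lambda\;\nu|q_m|\,\sigma\varrho.\tag{14}$$

The right-hand side is nonnegative, because $\Lambda\le5.5p$ whereas $4\times\frac78\times1.59=5.565$. Thus $\dot W\ge0$, and $\mathcal D(0)\le W(0)\le W(T)\le6$.

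For $\nu=1$, the gap between $5.5$ and $5.565$ and the extra term in Lemma 2 give

$$\dot W\ge c_1\big(|\delta-\delta_*|^2+\alpha|q_1|^2+\varrho^2+\Delta\big).$$

On the other hand, $W\le C(|k|^2+\varrho^2+\Delta)$ and $|k|\le3|q_1|+\frac12|\delta-\delta_*|$, with absolute constants $c_1,C>0$. Since $1\ge\alpha\ge|z|^2/3$, we conclude that $\dot W\ge2c_0|z|^2W$. This proves the last assertion. ∎

## III. RESULTS

### A. Entrainment and the phase diagram

**Theorem 1.** *Let $0\le w\le2D$ and $\lambda=D-w/2$. Any two solutions $n,\tilde n$ of Eq. (2) with the same input satisfy*

$$|z(t)-\tilde z(t)|\le\sqrt6\,e^{-\lambda t}\,\|n(0)-\tilde n(0)\|.\tag{15}$$

*For arbitrary initial probability measures, $\|n(t)-\tilde n(t)\|=O(e^{-\lambda t})$ as $t\to\infty$. This distance tends to zero also when $\lambda=0$.*

*For a $T$-periodic input, exactly one solution is $T$-periodic, and it attracts all solutions. For a constant input, it is stationary.*

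The rate $\lambda$ is optimal, since the first harmonic decays at this rate near the uniform state when $A=0$.

*Proof.* For $w=0$ the estimates follow from Eq. (4), so let $w>0$. For smooth data, let $z_\theta$ be the order parameter of the solution starting at $(1-\theta)n(0)+\theta\tilde n(0)$. Equation (8) bounds $\partial_\theta z_\theta$, and integration over $0\le\theta\le1$ gives Eq. (15). General data follow by mollification, which does not increase the norm. For the asymptotic claims we may start at time 1, when the solutions are smooth.

Let $w=2$. If $\int_0^\infty|z_\theta|^2dt=\infty$, the Proposition gives $\partial_\theta z_\theta\to0$. Otherwise $z_\theta\to0$, because $|z_\theta|^2$ has a bounded time derivative by Eq. (3). In both cases $\partial_\theta(z_\theta|z_\theta|^2)\to0$, and this derivative is bounded uniformly in $t$ and $\theta$. Dominated convergence gives $z|z|^2-\tilde z|\tilde z|^2\to0$, and hence $z-\tilde z\to0$.

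The difference $u=n-\tilde n$ obeys

$$\partial_tu=L^*u-w\,(Y_{z-\tilde z}'\,\tilde n)',\tag{16}$$

and $\tilde n$ is bounded in $C^1$ for $t\ge1$. The frozen equation contracts at rate $1>\lambda$. Duhamel's formula therefore gives the assertions on $\|u\|$.

Finally, the period map has a fixed point by the Schauder–Tychonoff theorem. It is unique and attracting by what has just been proved. For a constant input, uniqueness shows that the corresponding solution has every period $T/j$, so it is stationary. ∎

### B. Network-size ($N$) dependence

**Theorem 2.** *Let $0\le w<2D$. There is a constant $C$, depending only on $a/D$, such that*

$$\big(\mathbb E|z_N(t)-z(t)|^2\big)^{1/2}\le C\Big(e^{-\lambda t}+\frac D{\lambda\sqrt N}\Big)\tag{17}$$

*for all $N$, all $t\ge0$, all inputs, all initial phases, and every solution of Eq. (2) with the same input.*

*Proof.* We work in the frame with $\Omega=0$. Let $\Phi_{s,t}$ be the solution map of Eq. (2), and put $|u|_*^2=\sum_{j\ge1}|u_j|^2/j^4$. We first claim that probability measures $m,m'$ satisfy

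$$\big|z[\Phi_{s,t}m]-z[\Phi_{s,t}m']\big|\le Ce^{-\lambda(t-s)}|m-m'|_*.\tag{18}$$

For $t\le s+1$, pair Eq. (16) with the solution of $-\partial_tF=LF$ that ends at $\zeta$. This solution is bounded in $C^3$, so $|u_1(t)|\le C|u(s)|_*+C\int_s^t|u_1|$. Gronwall's inequality gives Eq. (18) on this interval.

Duhamel's formula then gives $\|u(s+1)\|\le C|u(s)|_*$. Here we use parabolic smoothing for the initial term and for the source on $[s,s+\frac12]$, and the $C^1$ bound on $\tilde n$ afterwards. Equation (15) extends the claim to all $t$.

Next let $m_t$ be the empirical measure of the phases. For $0\le t-s\le1$ we have

$$\mathbb E\,|m_t-\Phi_{s,t}m_s|_*^2\le C/N.\tag{19}$$

This follows from the usual coupling [13]. Condition on time $s$. Let $\bar\phi_i$ start at $\phi_i(s)$ and feel the same noise, but with the mean field of $\Phi_{s,t}m_s$. The $\bar\phi_i$ are independent, and by linearity the average of their laws is $\Phi_{s,t}m_s$. Each of their empirical moments thus has mean-square error at most $1/N$.

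Gronwall's inequality now gives $\mathbb E(N^{-1}\sum_i|\phi_i-\bar\phi_i|)^2\le C/N$. The $j$th moment in Eq. (19) therefore has mean square at most $Cj^2/N$, which is summable with the weight $j^{-4}$.

Divide $[0,t]$ into steps of length 1, the last one possibly shorter. Write $z_N(t)-z[\Phi_{0,t}m_0]$ as the sum of the increments of $s\mapsto z[\Phi_{s,t}m_s]$ over these steps. By Eqs. (18) and (19), its root-mean-square is at most $C/(\lambda\sqrt N)$. A last application of Eq. (18) compares $\Phi_{0,t}m_0$ with $n(t)$. ∎

### C. Response above the threshold

Let

$$M(x)=\frac{\int\cos\phi\;e^{x\cos\phi}d\phi}{\int e^{x\cos\phi}d\phi},\qquad a_*=\max_{x\ge0}\,[\,wM(x/D)-x\,].$$

For $w>2D$ we have $a_*<w$, and $r_0=M(wr_0/D)$ has a unique positive root.

**Theorem 3.** *Let $w>2D$ and $c\in\mathbb R$. Consider Eq. (1) and its FPE, so that $A=a$ and only $I$ is varied.*

*(a) For every $a\ge0$ and every sufficiently large constant $I$, there are two solutions with $|z(t)-\tilde z(t)|\ge r_0/2$ for all $t\ge0$. Moreover, for every $N$ and all initial phases,*

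$$\limsup_{t\to\infty}\mathbb E|z_N(t)-z(t)|^2\ge r_0^2/4.$$

*(b) If $a>a_*$, there are a piecewise constant $I\ge0$ of some period $T$ and disjoint closed arcs $J_0,J_1$ with the following property. For every binary sequence $(s_j)_{j\ge0}$, some solution satisfies*

$$|z(jT)|\ge r_0/2,\qquad\arg z(jT)\in J_{s_j}\qquad(j\ge0).$$

*In particular, the period map has topological entropy at least $\log2$.*

The proof is given in Appendix C.

## IV. DISCUSSIONS

Theorem 1 settles the undriven phase diagram in the whole region $D\ge w/2$. There is no P state and no bistability. There is also no discontinuous transition, since uniqueness and compactness make the stationary state continuous in the parameters. No smaller noise level works for all $a$ and $c$, because a rotating wave exists for $a=0$, $c\ne0$ and every $D<w/2$.

For $a>0$ a stationary state has $z\ne0$. Otherwise Eq. (3) would give $Z_2=1$, which is impossible for a smooth density. The vanishing order parameter of the R state of DMA is therefore an artifact of the closure in this region, as the simulations of Ref. [4] suggested. Theorem 2 supports the $N^{-1/2}$ law of DMA for the order parameter, without a Gaussian assumption.

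The cancellation in Eqs. (4) and (11) reflects two known facts. A sinusoidal drift generates Möbius maps [11], and the Dirichlet norm is Möbius invariant [12]. The function maximized in Appendix A is a weighted form of the invariant Bloch norm. The sharp constant comes from making this weight depend on $n$ and combining the resulting bound with the variance identity. Passing from linearized stability to finite-$N$ estimates is the strategy of Ref. [10].

Macroscopic chaos has been found numerically for modulated couplings and for driven heterogeneous neurons [14]. Theorem 3(b) concerns identical units with a fixed coupling. Its proof borrows the singular-limit idea used for kicked limit cycles [15].

The parameters $a=1.05$, $w=1$ used for the spike response in Ref. [4] satisfy the hypothesis of Theorem 3(b) for every $0<D<1/2$. However, our input is specially designed, and we do not show that the chaotic set is attracting. Nor do we determine the undriven phase diagram for $D<w/2$.

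## V. CONCLUSIONS

For identical ARs with $w\ge0$, the following holds at every frequency and pinning force.

1. The infinite network forgets its initial state under every input if and only if $w\le2D$. Below the threshold it does so at rate at least $D-w/2$.
2. For $w<2D$, the finite network follows this response within $O(N^{-1/2})$ after a transient, uniformly in time and input.
3. For $w>2D$ and $a>a_*$, some periodic input produces collective dynamics of positive topological entropy.

## APPENDIX A: DERIVATION OF EQ. (5)

For $|y|<1$ define

$$U=\sum_{j\ge1}u_jy^{j-1},\qquad B=\sum_{j\ge1}\frac{Z_jy^j}j,$$

$$\Psi=\log|U|-\tfrac12{\rm Re}\,B+\tfrac34\log(1-|y|^2)+\tfrac14V.$$

The function $e^\Psi$ extends continuously by zero to $|y|=1$. Unless $u=0$, its maximum is attained at an interior point, where

$$\frac{U_y}U-\frac{B_y}2=\frac{3\bar y}{2(1-|y|^2)}.\tag{A1}$$

We estimate $\partial_t\Psi$ at such a point, treating drift and diffusion separately.

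Put $X=i\Omega y+(Hy^2-\bar H)/2$. By Eq. (3), the drift contributes

$$(XU)_y,\qquad XB_y+\tfrac12(Hy+\bar HZ_1),\qquad{\rm Re}(\bar HZ_1)$$

to $U_t$, $B_t$ and $\dot V$, respectively. Its contribution to $\partial_t\Psi$ is therefore

$${\rm Re}\Big[X\Big(\frac{U_y}U-\frac{B_y}2\Big)\Big]+\frac34{\rm Re}(Hy).$$

This vanishes by Eq. (A1), since ${\rm Re}(X\bar y)=-\frac12(1-|y|^2){\rm Re}(Hy)$.

For the diffusion, put $\ell=1+yU_y/U$, $b=yB_y=b_1+ib_2$ and $\xi=|y|^2/(1-|y|^2)$. Its contribution is

$$-{\rm Re}\big[y\partial_y(\ell-b/2)\big]-{\rm Re}\,\ell^2-\tfrac12\sum_jjx_j^2.$$

The first term is the second angular derivative of $\Psi$, so it is nonpositive at the maximum. Equation (A1) gives $\ell=1+\frac32\xi+\frac12b$.

The number $b=\langle y\zeta/(1-y\zeta)\rangle$ is an average of points on the circle with center $\xi$ and radius $\sqrt{\xi+\xi^2}$. Hence $b_2^2\le\xi+2\xi b_1-b_1^2$. The Cauchy–Schwarz inequality also gives $|b|^2\le\xi\sum_jx_j^2$. Consequently

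$${\rm Re}\,\ell^2\ge1+\tfrac{11}4\xi+b_1+\tfrac14(9\xi^2+4\xi b_1+2b_1^2)\ge1+\tfrac{11}4\xi-|b|\ge1-\tfrac1{11}\sum_jx_j^2.$$

We have shown that $\partial_t\Psi\le-1-\Gamma/2$ at every maximum point. The locally Lipschitz function $\max_y\Psi$ obeys the same inequality almost everywhere.

At time $s$ we have $U=1+Z_1y/2$. Using $\log|1+x|\le{\rm Re}\,x+|x|^2/2$, we get

$$\log|U|-\tfrac12{\rm Re}\,B\le\frac{|y|^2}8+\frac12\sum_{j\ge2}\frac{|y|^j}j\le-\frac58\log(1-|y|^2).$$

Thus $\max_y\Psi(y,s)=V(s)/4$. Since $\Psi(0,t)=\log|u_1(t)|+V(t)/4$, Eq. (5) follows. ∎

## APPENDIX B: DERIVATION OF EQ. (6)

**Bounds on $\Lambda$.** From $(x+x')^2\le2x^2+2x'^2$,

$$8\Lambda\le(3x_1+4x_3)^2+9.5x_2^2+4x_3^2+47\sum_{j\ge4}\frac{x_j^2}j.$$

The sum $(3x_1+4x_3)^2+4x_3^2$ is at most $14x_1^2+49x_3^2$, and also at most $69(x_1^2+x_3^2/3)$. This gives the first two of the bounds

$$\Lambda\le\tfrac{35}{16}\Gamma,\qquad\Lambda\le9V,\qquad\Lambda<11.1.\tag{B1}$$

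The third follows from the definition of $\Lambda$, using $x_j\le1$ and $\sum_{j\ge3}j^{-3}<0.0771$.

**Bounds on $\kappa\Gamma$.** The $j$th mode contributes at most $1/j$ to $V$. For given $V$, the sum $\Gamma$ is smallest when the lowest modes are filled first. Hence $\Gamma\ge\gamma(V)$, where $\gamma(0)=0$ and $\gamma$ has slope $j(j-2/11)$ on consecutive intervals of length $1/j$.

On the $j$th interval $\gamma\le j(j+1)/2$, so $\gamma'\ge(\gamma+5/4)/2$ for $V>1$. Both $\kappa\gamma$ and $\kappa(\gamma+5/4)$ therefore increase for $V\ge1$. For $V\le1$, convexity gives $\frac54(e^{V/2}-1)\le\frac9{11}V$. Thus $\kappa(\gamma+5/4)\ge5/4$ for all $V$, which implies $\kappa\Gamma\ge5\alpha/4$.

If $V\le11/6$, then $\kappa>0.399$, and Eq. (B1) gives $\kappa\Gamma\ge2\Lambda/11$. If $V\ge11/6$, then $\kappa\Gamma\ge\frac{60}{11}e^{-11/12}>2.17>2\Lambda/11$. Hence

$$p:=\max\big(\tfrac54\alpha,\tfrac2{11}\Lambda\big)\le\min(\kappa\Gamma,\,2.02).$$

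Clearly $2\alpha\le1.6p$. We also have $2\alpha\ge0.4p$. This is immediate if $p=5\alpha/4$. Otherwise $V\ge0.6p$ by Eq. (B1), and $2\alpha\ge0.6p-0.09p^2\ge0.4p$. Therefore

$$\frac{(p-2\alpha)^2}{4+p}\le\frac{0.36p^2}{4+p}\le\frac p8.\tag{B2}$$

**The case $m=0$.** Take $\mu_0=1-\alpha+2p\in[1,7]$. Then

$$Q_0\ge-|k|^2+\mu_0|k+\tau/2|^2\ge p|k|^2+\mu_0\,k\cdot\tau.$$

**The case $m=1$.** Put $P=1-\alpha+p\le\kappa(1+\Gamma)$ and $\mu_1=P(4+2\alpha)/(4+p)$. Since $p\ge\alpha$, we have $P\ge1$ and $1\le\mu_1\le6$. Use

$$P|k+\tau/2|^2\ge2\mu_1\,q_1\cdot(k+\tau/2)-\mu_1^2|q_1|^2/P,$$

substitute $k=q_1-\delta/2$, and complete the square in $\delta$. The result is

$$Q_1\ge\frac{3+\alpha}4|\delta-\delta_*|^2+\Big[p-\frac{(p-2\alpha)^2}{4+p}\Big]|q_1|^2+\mu_1\,q_1\cdot\tau,$$

where $\delta_*=2(\mu_1-1-\alpha)q_1/(3+\alpha)$. Equation (B2) completes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 3

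**The field-free equation.** For $\Omega=A=0$ and $w>2$ we use the following results ([5]; [6], Propositions 4.1 and 4.4 and Theorem 4.5).

- The nonuniform equilibria form a circle $\mathcal C$ of densities $n_\psi\propto e^{wr_0\cos(\phi-\psi)}$.
- On zero-mass functions, the linearization at $n_\psi$ has a simple zero eigenvalue. The rest of its spectrum is negative and bounded away from zero.
- Every solution with $z(0)\ne0$ approaches $\mathcal C$.

We work in $H^1$. By standard invariant-manifold theory [16], $\mathcal C$ attracts exponentially, and uniformly on compact subsets of its open basin. Each point $n$ of the basin converges to a single equilibrium $n_{\vartheta(n)}$.

The nonlinearity is polynomial, so solutions are analytic in the data and in $t>0$ [16]. By the analytic implicit function theorem, the strong stable manifolds of the $n_\psi$ form an analytic foliation near $\mathcal C$. The asymptotic phase $\vartheta$ is thus analytic on the basin.

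**Fields produced by $I$.** In the frame rotating by $\Theta=\int_0^t(c+I)dt'$, the field is $A=ae^{-i\Theta}$. Let $\Theta$ make one full turn on each of many short intervals, at a piecewise constant speed. By distributing the time among the angles, we can give $ae^{-i\Theta}$ any mean value of modulus less than $a$. For short enough intervals, $I=\dot\Theta-c\ge0$.

Thus every piecewise constant field on $[0,T]$ with $|A|<a$ is a weak-* limit of fields produced by such $I$. A short final pulse lets us also prescribe $\Theta(T)$ modulo $2\pi$.

Bounded weak-* convergence of fields implies uniform convergence of each moment on $[0,T]$. Indeed, the moments are equicontinuous and every limit point solves Eq. (3) for the limiting field. The convergence is uniform over initial probability measures, by their weak compactness. By smoothing, it also holds in $H^1$ at time $T$.

**Part (a).** Choose a small neighborhood $\mathcal U$ of $\mathcal C$, and a time at which the field-free flow maps $\mathcal U$ into a strictly smaller neighborhood. For large constant $\Omega=c+I$, the field $ae^{-i\Omega t}$ is weak-* close to zero, uniformly in the starting time. By iteration, a solution starting on $\mathcal C$ keeps $|z|\ge r_0/2$ forever.

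In the original frame, Eq. (3) now gives

$$\Big|\frac d{dt}\arg z-\Omega\Big|\le\frac{2(a+w)}{r_0}.$$

For large $\Omega$, the shifted solution $\tilde z(t)=z(t+\pi/\Omega)$ points almost opposite to $z(t)$. This proves the first claim.

For finite $N$, Eq. (1) is a time-homogeneous nondegenerate diffusion on a torus, so $\mathbb Ez_N(t)$ converges. Since $z(t)$ keeps winding around the origin, its distance from this limit is at least $r_0/2$ at arbitrarily late times. Jensen's inequality gives the second claim.

**Part (b): folding.** Fix $a_1\in(a_*,a)$, and let $\Phi_t$ be the flow with $\Omega=0$ and $A=a_1$. This is a gradient flow. Its equilibria are proportional to $e^{H\cos\phi}$, where $H$ is real and $H-wM(H)=a_1$.

There is no negative root, because $a_1>a_*$. There is exactly one positive root, because $M$ is bounded and concave on $[0,\infty)$ [5]. The global attractor is thus a single equilibrium, and it has $z>0$. For all large $t$, the circle map

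$$h_t(\psi)=\vartheta(\Phi_tn_\psi)$$

is therefore defined everywhere and has its range in a short arc.

We next show that $h_t$ can be taken nonconstant. Along $\Phi_tn_0$ the order parameter is real. It stays positive, since Eq. (3) gives $\dot z=a_1(1-Z_2)/2>0$ at $z=0$. So $h_t'(0)$ is defined for all $t\ge0$. It is analytic for $t>0$ and tends to 1 as $t\to0$. We may therefore fix a large $t$ with $h_t'(0)\ne0$, and write $h=h_t$.

Take a nondegenerate closed interval $K$ in the interior of the range of $h$. The two arcs joining a minimum point of $h$ to a maximum point contain disjoint closed arcs $J_0,J_1$ whose images both cover $K$. Let $J$ be a proper closed arc containing $J_0\cup J_1$.

**Stretching.** Under a weak field $A=\epsilon e^{i\beta}$, a solution starting within $\epsilon$ of $\mathcal C$ remains within $O(\epsilon)$ of it. The phase reduction of Ref. [9] (Theorem 2.2 and Eq. (3.2)) gives

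$$\dot\vartheta=\epsilon\,\omega_0\sin(\beta-\vartheta)+O(\epsilon^2),\qquad\omega_0=\frac{r_0}{1-\big[\frac1{2\pi}\int e^{wr_0\cos\phi}d\phi\big]^{-2}}>0.$$

Place the repelling point $\beta+\pi$ in the interior of $K$. For large $t_1$, the time-$t_1$ map $E$ of $\dot\psi=\omega_0\sin(\beta-\psi)$ stretches $K$ over all but an arbitrarily short arc. With a suitable rotation $\chi$, the map $G=\chi+E\circ h$ sends each of $J_0,J_1$ across a neighborhood of $J$.

**The period map.** Fix a small tolerance $\epsilon_0$. Apply the field $a_1$ for time $t$, then zero field for a long time, then $\epsilon e^{i\beta}$ for time $t_1/\epsilon$. Finally rotate by $\chi$. Choose first $\mathcal U$ small, then $\epsilon$ small, and then the waiting time long.

The resulting map $\Pi$ sends $\mathcal U$ into a strictly smaller neighborhood of $\mathcal C$, and

$$|\vartheta(\Pi n)-G(\vartheta(n))|<\epsilon_0\qquad(n\in\mathcal U).$$

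Both properties persist, with tolerance $2\epsilon_0$, when the field is replaced by a close enough $ae^{-i\Theta}$ with $\Theta(T)=\chi$ modulo $2\pi$. Repeating the corresponding $I$ periodically makes $\Pi$ the period map in the original frame.

Consider a path in $\mathcal U$ along which $\vartheta$ runs across $J$. For either $m=0,1$, it has a subpath on which $\vartheta$ stays in $J_m$ and covers it. The image of this subpath under $\Pi$ again runs across $J$.

Starting with an arc of $\mathcal C$ and intersecting nested parameter intervals, we obtain a density $n$ with $\vartheta(\Pi^jn)\in J_{s_j}$ for all $j$. On $\mathcal U$, $z$ is as close to $r_0e^{i\vartheta}$ as we wish. Slightly enlarged arcs therefore have the stated property.

Distinct words of length $j$ give $2^j$ uniformly separated orbit segments. The entropy is thus at least $\log2$. ∎
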